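\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sU}{\mathsf{U}}

\title{\LARGE \bf
Computing a Stabilizing Gain from Continuous-Time Data Is as Hard as Matrix Multiplication for Algebraic Algorithms
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

In this paper, a lower bound is proven for the number of operations needed to compute a state feedback gain from noise-free samples or integrals of a continuous-time trajectory. The algorithms considered use exact arithmetic, comparisons and polynomial roots. We show that, for every controllable single-input system of order $n$ with a pole in the open right half-plane, finding any stabilizing gain takes $\Omega(n^\omega)$ operations in the worst case over the state coordinates, where $\omega$ is the exponent of matrix multiplication. This holds even if everything except the coordinates is known. For a fixed number of inputs, the same bound holds when the smallest controllability index is proportional to $n$. The proof turns an obstruction to static output feedback into an operation count. We also give bounds for the LQR problem of stable systems and for experiments with sampled feedback. Finally, we show that the exponent $\omega$ is attained when the number of inputs is fixed.

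\end{abstract}

\section{INTRODUCTION}

Data-based control methods obtain a feedback gain from measured trajectories instead of a model. For the continuous-time linear quadratic regulator (LQR) problem, many of them are reinforcement learning algorithms \cite{Vrabie,Jiang} that reproduce the iteration of Kleinman \cite{Kleinman}. Since they generate the same gains, computational cost is one of the main criteria for comparing them.

A large reduction of this cost was obtained by Lopez and M\"uller \cite{LM}. For a system with $n$ states and $m$ inputs, they collect $N\geq(n+1)m+n$ integrated samples, and report $\mathcal{O}((n+m)^2N)$ operations for preprocessing and $\mathcal{O}((n+m)^3)$ per iteration. They also compute the initial stabilizing gain without identifying the model or solving a linear matrix inequality. Later work includes a further scheme with cubic cost per iteration \cite{Giessler}, and a method that removes the value matrix from the regression \cite{Wu}. These results are upper bounds, and they seem to leave room for improvement. For $m=1$, the data consist of $\mathcal{O}(n^2)$ numbers, the gain has only $n$ entries, and the stabilizing gains form an open set. One could thus expect that finding one of them is much cheaper than computing a model.

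The known lower bounds do not settle this question. Those in \cite{Tsiamis,Zeng} concern the amount of noisy data needed for learning. Those in \cite{Derezinski} concern linear solvers that access a matrix only through matrix-vector products. In algebraic complexity theory, the determinant \cite{BS} and several exact problems of linear algebra \cite{BKL} are known to be as hard as matrix multiplication. The closest result is due to Andrews \cite{Andrews}, who builds on \cite{AF}. It implies that every nonzero polynomial vanishing on the matrices of rank $r$ needs $\Omega(r^\omega)$ multiplications, where $\omega$ is the exponent of matrix multiplication. However, a stabilizing gain is not a prescribed function of the data. Moreover, control algorithms use square roots and eigenvalues, which that result does not cover.

This paper makes three contributions. First, we prove that an algorithm whose output diverges on an open set of matrices of rank $r$ needs $\Omega(r^\omega)-\mathcal{O}(n)$ operations, even if a root of a polynomial of any degree counts as one operation. The proof uses the degeneration to principal minors of \cite{AF,Andrews}, together with a new argument for the roots. Second, we show that every stabilizing gain diverges in this way when static feedback from an open set of $r$-dimensional outputs leaves a pole in the open right half-plane. For a controllable system, one such open-loop pole causes this for $r=\nu-m-1$, where $\nu$ is the smallest controllability index. Here we use the compactification of the feedback gains from \cite{BB,BA}. Third, we derive bounds for the LQR problem of stable systems. To our knowledge, no lower bound beyond the cost of reading the data was known for data-based stabilization. Together with an upper bound assembled from known tools, our results show that, for fixed $m$ and in exact arithmetic, the worst-case exponent $3$ in \cite{LM} can be lowered to $\omega$ and no further.

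Section \ref{secprel} describes the data and the class of algorithms. The lower bounds are proven in Section \ref{secmain}. Section \ref{secprac} gives the matching upper bound and treats closed-loop experiments. Two examples are given in Section \ref{secex}, and conclusions in Section \ref{secconc}.

\section{PRELIMINARIES}
\label{secprel}

This section fixes the setting and states the known results that we use.

\subsection{Continuous-time data and the LQR problem}

Consider the controllable system
\begin{equation}
	\dot x(t)=Ax(t)+Bu(t),\qquad x\in\RR^n,\quad u\in\RR^m.
	\label{sys}
\end{equation}
Its \emph{smallest controllability index} $\nu$ is the largest $k$ for which $[B\ \ AB\ \cdots\ A^{k-1}B]$ has full column rank. Thus, $\nu=n$ if $m=1$, and $\nu=\lfloor n/m\rfloor$ for almost every pair $(A,B)$.

In \cite{LM}, the input is constant on each of $N$ intervals of length $T$. The columns of $\tilde X$ are the increments of $x$ over these intervals, and those of $X$ and $U$ are the integrals of $x$ and $u$. Hence, $\tilde X=AX+BU$. By \cite[Lemma 4]{LM}, the matrix $Z=[X^\top\ U^\top]^\top$ has full row rank if the input values are persistently exciting of order $n+1$ and $T$ is non-pathological. This can be achieved with $N=(n+1)m+n$.

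We fix the weights $Q\succ0$ and $R\succ0$. A gain $K$ is stabilizing if $A-BK$ is Hurwitz. Its cost matrix $P_K$ then solves
\begin{equation*}
	P_K(A-BK)+(A-BK)^\top P_K+Q+K^\top RK=0.
\end{equation*}
The optimal gain is $K^*=R^{-1}B^\top P^*$, where $P^*$ is the stabilizing solution of the Riccati equation. Kleinman's iteration is $K_{i+1}=R^{-1}B^\top P_{K_i}$.

\subsection{Algebraic algorithms}

\begin{defn}
	\label{defalg}
	An \emph{algebraic algorithm} is a finite decision tree that acts on stored real numbers, initially its inputs. For stored numbers $a$ and $b$, a step may
	\begin{itemize}
		\item[($i$)] store $c_0+c_1a+c_2b$, with arbitrary real constants $c_i$;
		\item[($ii$)] branch on the sign of $a$;
		\item[($iii$)] store $ab$ or $a/b$;
		\item[($iv$)] store the real and imaginary parts of the $k$th root, in lexicographic order, of a nonzero polynomial of any degree whose coefficients are stored numbers.
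	\end{itemize}
	Each leaf designates some stored numbers as the output. Steps ($iii$) and ($iv$) are called \emph{nonlinear}.
\end{defn}

Every executed step must be well defined on the instances considered. Gaussian elimination, the QR decomposition, the computation of eigenvalues and any fixed number of iterations of \cite[Algorithm 2]{LM} can be carried out by such algorithms. A program with loops either unrolls into a finite tree or has an unbounded worst-case number of steps. Our lower bounds count only nonlinear steps.

\subsection{Systems with unknown coordinates}

Fix a controllable pair $(A_0,B_0)$ and a vector $z_0$, and consider the systems
\begin{equation}
	A=SA_0S^{-1},\quad B=SB_0,\quad x(0)=Sz_0,
	\label{orbit}
\end{equation}
where $S\in\RR^{n\times n}$ is nonsingular. An input chosen in advance yields $x(t)=Sz(t)$, where $z$ does not depend on $S$.

A \emph{data-based algorithm} is an algebraic algorithm that receives finitely many fixed linear functionals of $(x,u)$, such as the entries of $\tilde X$, $X$ and $U$. Their number, the input and the constants of the algorithm may depend on $(A_0,B_0,z_0)$. All these data are affine in $S$. Therefore, a data-based algorithm is also an algebraic algorithm with input $S$ and the same number of nonlinear steps. Notice also that
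\begin{equation}
	S^{-1}(A-BK)S=A_0-B_0KS.
	\label{closed}
\end{equation}

\subsection{The exponent of matrix multiplication}

The exponent $\omega$ is the infimum of the numbers $c$ such that $k\times k$ matrices can be multiplied in $\mathcal{O}(k^c)$ operations. It is the same over $\RR$ and $\CC$ \cite{BCS}, and $2\leq\omega<2.372$ \cite{Alman}. A recent preprint reports $\omega\leq9/4$ \cite{OpenAI}. Our results do not depend on its value.

The rank of a tensor of order three is the least number of terms $\xi_1\otimes\xi_2\otimes\xi_3$ that sum to it. A complex tensor has \emph{border rank} at most $p$ if every polynomial that vanishes on all tensors of rank at most $p$ also vanishes on it. Passing to a subtensor or rescaling coordinates does not increase the border rank. Let $\underline{R}(k)$ be the border rank of the matrix multiplication tensor $\sum_{a,b,c=1}^k x_{ab}\otimes y_{bc}\otimes z_{ca}$.

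\begin{lem}[\cite{Bini,BCS}]
	\label{lembini}
	For all $k\geq1$, $\underline{R}(k)\geq k^\omega$.
\end{lem}

For $1\leq r\leq n-1$, we define
\begin{equation}
	\Lambda(r):=\frac{1}{18}\left(\left\lfloor\frac{r+1}{3}\right\rfloor^{\omega}-10n\right).
	\label{Lambda}
\end{equation}

\subsection{Hahn series}

Let $\mathbb{F}$ be an algebraically closed field and $\Gamma$ a totally ordered $\mathbb{Q}$-vector space. The formal series $h=\sum_{\gamma\in\Gamma}h_\gamma\tau^\gamma$ with $h_\gamma\in\mathbb{F}$ and well-ordered support form an algebraically closed field \cite{MacLane}. Each coefficient of a product is a finite sum of products of coefficients. For $h\neq0$, we write $v(h)$ for the least exponent in the support and $\lc(h)$ for its coefficient.

\section{LOWER BOUNDS FOR DATA-BASED CONTROL}
\label{secmain}

We first show that an algorithm with few nonlinear steps cannot make its output diverge on an open set of matrices of large rank. We then show that the control problems force such a divergence.

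\subsection{The cost of a diverging output}

Fix $1\leq r\leq n-1$. Regard the entries of $S$ as indeterminates, and let $\mathbb{A}$ be the algebraic closure of $\CC(S)$.

\begin{defn}
	For $g_1,\ldots,g_\ell\in\mathbb{A}$, let $V_i$ be the $\CC$-span of $1$, the entries of $S$, and $g_1,\ldots,g_i$. The sequence is a \emph{chain} of length $\ell$ if each $g_i$ is either a product of two elements of $V_{i-1}$ or a simple root of a polynomial $\Pi_i$ with coefficients in $V_{i-1}$. The chain \emph{computes} the elements of $V_\ell$.
\end{defn}

Let $\sL$ and $\sU$ be unit lower and unit upper triangular matrices of indeterminates. A nonzero $p\in\CC[S]$ has an expansion
\begin{equation}
	p(\sL\diag(\delta)\sU)=\sum_{\alpha}p_\alpha(\sL,\sU)\,\delta_1^{\alpha_1}\cdots\delta_n^{\alpha_n},
	\label{expand}
\end{equation}
which is nonzero because almost every matrix has such a factorization. Write $|\alpha|_r=\alpha_{r+1}+\cdots+\alpha_n$, and let $\ord p$ be the least $|\alpha|_r$ with $p_\alpha\neq0$. Set $\ord 0=\infty$.

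\begin{defn}
	\label{defpole}
	Let $\sum_{k=0}^d p_ky^k$, with $p_k\in\CC[S]$ and $p_d\neq0$, be the minimal polynomial of $f\in\mathbb{A}$ with denominators cleared. We say that $f$ has a \emph{pole at rank $r$} if $\ord p_k<\ord p_d$ for some $k$.
\end{defn}

To study such poles, we embed $\mathbb{A}$ in a field of series. Order $\Gamma=\mathbb{Q}^n$ lexicographically by $(|\alpha|_r,\alpha_n,\ldots,\alpha_1)$. The unit vectors then satisfy $e_1<\cdots<e_n$. Let $\Bbbk$ be the algebraic closure of $\CC(\sL,\sU)$, let $Y$ be a new $n\times n$ matrix of indeterminates, and let $\mathbb{F}$ be the algebraic closure of $\Bbbk(Y)$. Denote by $\HH$ the field of Hahn series given by $\mathbb{F}$ and $\Gamma$.

Let $\Delta_1,\ldots,\Delta_n$ be the leading principal minors of $Y$, and let $\Delta_0=1$. For $g\in\HH$ with $v(g)=\alpha$, define $\beta_j(g)=\alpha_j-\alpha_{j+1}$, where $\alpha_{n+1}=0$. For polynomials, part (a) of the next lemma is a form of \cite[Proposition 3.5]{AF}.

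\begin{lem}
	\label{lememb}
	Let $f\in\mathbb{A}$ have a pole at rank $r$, and let $D=\diag(\tau^{e_1/2},\ldots,\tau^{e_n/2})$. The substitution
	\begin{equation}
		S=\sL DYD\,\sU
		\label{subs}
	\end{equation}
	extends to an embedding of $\mathbb{A}$ in $\HH$ such that
	\begin{itemize}
		\item[(a)] each nonzero $g\in\mathbb{A}$ satisfies $\lc(g)=c\prod_j\Delta_j^{\beta_j(g)}$ for some nonzero $c\in\Bbbk$;
		\item[(b)] $\beta_{j_0}(f)<0$ for some $j_0>r$.
	\end{itemize}
\end{lem}
\begin{proof}
	Factor $Y=\sL_Y\diag(\delta)\sU_Y$, with unit triangular factors and $\delta_j=\Delta_j/\Delta_{j-1}$. Then, (\ref{subs}) reads
	\begin{gather*}
		S=\sL'\diag(\delta_1\tau^{e_1},\ldots,\delta_n\tau^{e_n})\,\sU',\\
		\sL'=\sL D\sL_YD^{-1},\qquad \sU'=D^{-1}\sU_YD\,\sU.
	\end{gather*}
	Since $e_1<\cdots<e_n$, only positive exponents occur in $\sL'-\sL$ and $\sU'-\sU$. By (\ref{expand}), a nonzero polynomial $p$ therefore has the leading term $p_\alpha(\sL,\sU)\delta^\alpha\tau^\alpha$, where $\alpha$ is the least exponent with $p_\alpha\neq0$. In particular, (\ref{subs}) embeds $\CC(S)$ in $\HH$, and $|v(p)|_r=\ord p$.
	
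	By Definition \ref{defpole}, $|v(p_k/p_d)|_r<0$ for some $k$. Up to sign, $p_k/p_d$ is an elementary symmetric function of the roots in $\HH$ of the minimal polynomial of $f$. Hence, one of these roots satisfies $|v(\cdot)|_r<0$. Send $f$ to this root and extend the embedding to $\mathbb{A}$. Part (b) follows from $|v(f)|_r=\sum_{j>r}(j-r)\beta_j(f)$.
	
	For (a), let $\alpha=v(g)$ and take a nontrivial equation $\sum_kq_kg^k=0$ with $q_k\in\CC[S]$. The leading coefficients of the terms that minimize $v(q_k)+k\alpha$ sum to zero. Since $\lc(q_k)\in\Bbbk\,\delta^{v(q_k)}$, this is a nontrivial polynomial equation over $\Bbbk$ for $\lc(g)/\delta^\alpha$. Thus, this quotient lies in $\Bbbk$. Finally, $\delta^\alpha=\prod_j\Delta_j^{\beta_j(g)}$. Rational powers are determined up to roots of unity, which belong to $\Bbbk$.
\end{proof}

The next lemma handles the roots. It shows that a negative exponent of $\Delta_{j_0}$ can arise only if the chain also gives access to a product in which no minor has a negative exponent and $\Delta_{j_0}$ has a positive one.

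\begin{lem}
	\label{lemtheta}
	In the setting of Lemma \ref{lememb}, let a chain compute $f$. Then, there are $p\leq n$ nonzero elements $\theta_1,\ldots,\theta_p$, each of the form $\Pi_i^{(k)}(g_i)/k!$, and positive integers $c_1,\ldots,c_p$ such that $\Theta=\theta_1^{c_1}\cdots\theta_p^{c_p}$ satisfies
	\begin{equation}
		\beta_j(\Theta)\geq0\ \text{ for all } j,\qquad \beta_{j_0}(\Theta)>0.
		\label{dominant}
	\end{equation}
\end{lem}
\begin{proof}
	The minors $\Delta_j$ are distinct irreducible polynomials. Extend the order of vanishing along $\Delta_j$ to a valuation $w_j$ of $\mathbb{F}$, and let $O_j=\{w_j\geq0\}$. By Lemma \ref{lememb}(a), $w_j(\lc g)=\beta_j(g)$ for nonzero $g\in\mathbb{A}$. The series with all coefficients in $O_j$ form a ring $\HH_j$, which contains $V_0$.
	
	Consider a root $g=g_i$ of the chain, with polynomial $\Pi=\Pi_i$, and write $\Pi(g+y)=\sum_k\pi_ky^k$. For $\gamma\in\Gamma$, let $k(\gamma)$ be the largest $k$ that minimizes $v(\pi_k)+k\gamma$ among those with $\pi_k\neq0$. This is a nonincreasing function of $\gamma$, and we call its values \emph{vertices}. Form a single list of the elements $\pi_k$ at all vertices of all roots of the chain, ordered by increasing $i$ and, for each $i$, by decreasing $k$. The list does not depend on $j$.
	
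	We claim that, for each $j$, the first element of the list with $\beta_j\neq0$, if there is one, has $\beta_j>0$, and that there is one for $j=j_0$. If all $g_i$ belong to $\HH_j$, then so does the whole list, and the claim holds for this $j$. This case does not occur for $j_0$, because $f\notin\HH_{j_0}$.
	
	Otherwise, let $g=g_i$ be the first element of the chain outside $\HH_j$. It cannot be a product, so it is a root of $\Pi=\Pi_i\in\HH_j[y]$. The list elements of earlier roots lie in $\HH_j$ and have $\beta_j\geq0$. Let $\gamma_0$ be the least exponent at which $g$ has a coefficient $y_0\notin O_j$, and let $h\in\HH_j$ be the part of $g$ with exponents below $\gamma_0$. For $\gamma\leq\gamma_0$, let $\Phi_\gamma\in O_j[y]$ be the coefficient of the lowest power of $\tau$ in $\Pi(h+\tau^\gamma y)$. The corresponding coefficient of $\Pi(g+\tau^\gamma y)$ is
	\begin{equation*}
		\Phi_\gamma(y)\ \text{ if }\gamma<\gamma_0,\qquad \Phi_{\gamma_0}(y+y_0)\ \text{ if }\gamma=\gamma_0.
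	\end{equation*}
	In both cases, its highest coefficient is $\lc(\pi_{k(\gamma)})$ and equals that of $\Phi_\gamma$. Therefore, $\beta_j(\pi_k)\geq0$ at every vertex $k\geq k(\gamma_0)$. Moreover, $\Pi(g)=0$ gives $\Phi_{\gamma_0}(y_0)=0$. Since $O_j$ is integrally closed and $y_0\notin O_j$, the highest coefficient of $\Phi_{\gamma_0}$ is not a unit of $O_j$. That is, $\beta_j(\pi_{k(\gamma_0)})>0$, which proves the claim.
	
	For each $j$, keep the first element of the list with $\beta_j\neq0$, if there is one. Call the kept elements $\theta_1,\ldots,\theta_p$, in their original order. Then, (\ref{dominant}) holds with $c_i=c^{p-i}$ for a sufficiently large integer $c$.
\end{proof}

The exponents $c_i$ may be very large, but they do not affect the rank of a logarithmic derivative. The following count is in the spirit of \cite{BS}, and its last step follows the idea in \cite{Andrews}.

\begin{lem}
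	\label{lemrank}
	If a chain of length $\ell$ computes an element with a pole at rank $r$, then $\lfloor(r+1)/3\rfloor^\omega\leq9\ell+10n$.
\end{lem}
\begin{proof}
	Use the embedding of Lemma \ref{lememb}. The derivatives with respect to the entries of $Y$ extend to $\mathbb{F}$ and act coefficientwise on $\HH$. Denote by $\nabla h$, $\nabla^2h$ and $\nabla^3h$ the resulting gradient, Hessian and third derivative of $h$.
	
	We build a set $\mathcal{R}$ of matrices over $\HH$ of rank at most one, closed under transposition and initially empty. Let $\mathcal{T}$ be the span of the tensors $M\otimes\xi$ and their permutations, where $M\in\mathcal{R}$ and $\xi$ is any vector. Collecting terms by $M$ and by the position of $\xi$ shows that each element of $\mathcal{T}$ has rank at most $3|\mathcal{R}|$. Call $h$ \emph{tame} if $\nabla^2h\in\mathrm{span}_\HH\mathcal{R}$ and $\nabla^3h\in\mathcal{T}$. The tame elements form a $\CC$-vector space. It contains $V_0$, since (\ref{subs}) is linear in $Y$.
	
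	Consider $G=\sum_k\phi_k(g)a_k$, with $\phi_k\in\CC[y]$ and tame $a_k$. Let $G_i=\sum_k\phi_k^{(i)}(g)a_k$ and $\xi=\sum_k\phi_k'(g)\nabla a_k$. Then,
	\begin{multline*}
		\nabla^2G=G_1\nabla^2g+\sum_k\phi_k(g)\nabla^2a_k\\
		+\xi\otimes\nabla g+\nabla g\otimes\xi+G_2\nabla g\otimes\nabla g.
	\end{multline*}
	Similarly, $\nabla^3G-G_1\nabla^3g-\sum_k\phi_k(g)\nabla^3a_k$ is a sum of permuted products of a vector with $\nabla^2a_k$, $\nabla^2g$ or $\nabla g\otimes\nabla g$. Add the three matrices $\xi\otimes\nabla g$, $\nabla g\otimes\xi$ and $\nabla g\otimes\nabla g$ to $\mathcal{R}$. If $g$ is tame, then $G$ is now tame. If instead $G=0$ and $G_1\neq0$, solving first for $\nabla^2g$ and then for $\nabla^3g$ shows that $g$ is tame.
	
	The first case covers the products in the chain and the elements $\theta_i$ of Lemma \ref{lemtheta}. The second covers the simple roots. Hence, all $\theta_i$ are tame with $|\mathcal{R}|\leq3\ell+3n$. Define $\nabla\log\theta=\nabla\theta/\theta$. For tame $\theta$, the tensor $\nabla^3\log\theta$ differs from an element of $\mathcal{T}$ by $2(\nabla\theta)^{\otimes3}/\theta^3$. It follows that
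	\begin{equation*}
		\nabla^3\log\Theta=\sum_ic_i\nabla^3\log\theta_i
	\end{equation*}
	has rank at most $9\ell+10n$ over $\HH$.
	
	This tensor contains no negative powers of $\tau$. By Lemma \ref{lememb}(a), its constant term is
	\begin{equation*}
		\Psi(Y)=\sum_j\beta_j(\Theta)\nabla^3\log\Delta_j(Y).
	\end{equation*}
	A complex polynomial that vanishes on all complex tensors of rank at most $9\ell+10n$ also vanishes on such tensors over $\HH$. Taking constant terms and setting $Y=I$, we see that it vanishes on $\Psi(I)$. Thus, $\Psi(I)$ has border rank at most $9\ell+10n$.
	
	Let $k=\lfloor(r+1)/3\rfloor$, which we may assume positive, and split $\{1,\ldots,3k\}$ into consecutive blocks $I_1,I_2,I_3$ of size $k$. Let $E$ be supported on $I_1\times I_2$, $I_2\times I_3$ and $I_3\times I_1$, and let $E_{[j]}$ be its leading $j\times j$ submatrix. The cubic term of $\log\Delta_j(I+E)$ is $\frac13\tr E_{[j]}^3$. Hence, the cubic term of $\sum_j\beta_j(\Theta)\log\Delta_j(I+E)$ is
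	\begin{equation*}
		\sum_{a\in I_1,\,b\in I_2,\,c\in I_3}\Big(\sum_{j\geq c}\beta_j(\Theta)\Big)E_{ab}E_{bc}E_{ca}.
	\end{equation*}
	All weights are positive by (\ref{dominant}), since $j_0\geq r+1\geq3k$. After rescaling the coordinates $E_{ca}$, a subtensor of $\Psi(I)$ is therefore the $k\times k$ matrix multiplication tensor. Lemma \ref{lembini} completes the proof.
\end{proof}

We now return to real algorithms. Let $\mathcal{M}_r$ be the set of real $n\times n$ matrices of rank $r$.

\begin{lem}
	\label{lembdd}
	Let $K(S)$ be a matrix-valued function on the nonsingular real matrices. Suppose that an algebraic algorithm computes it with fewer than $\Lambda(r)$ nonlinear steps, either
	\begin{itemize}
		\item[(a)] for every nonsingular $S$, or
		\item[(b)] for every $S$ in some open ball, where now $\det(S)K(S)$ is assumed to extend analytically to $\RR^{n\times n}$.
	\end{itemize}
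	Then, for every nonempty relatively open $\mathcal{S}\subset\mathcal{M}_r$, there are nonsingular matrices $S_i\to\bar S\in\mathcal{S}$ such that $K(S_i)$ converges.
\end{lem}
\begin{proof}
	The stored numbers are semialgebraic functions of $S$. Hence, there is a nonzero polynomial $q$ with the following property \cite{BCR}: after removing the zeros of $q$, the domain has finitely many connected components, and on each of them the path in the tree is constant and all stored numbers are analytic and algebraic over $\RR(S)$.
	
	On one component, these functions generate a field that embeds in $\mathbb{A}$. A quotient $a/b$ is the root of $by-a$. The real and imaginary parts of a root are $\CC$-linear combinations of two roots of the same polynomial. A multiple root is a simple root of a derivative. Thus, a path with $\sigma<\Lambda(r)$ nonlinear steps gives a chain of length at most $2\sigma$. By Lemma \ref{lemrank} and (\ref{Lambda}), no entry of the output has a pole at rank $r$.
	
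	In case (a), we obtain finitely many polynomials $\sum_{k\leq d}p_k(S)y^k$, each with $\ord p_k\geq\ord p_d$ for all $k$, such that every entry of $K(S)$ is a root of one of them whenever $q(S)\det S\neq0$. The same is true in case (b), because the equations valid on one component, multiplied by $(\det S)^d$, extend to all $S$ by the identity theorem.
	
	Consider the real curves
	\begin{equation*}
		S(t)=\sL\diag(\delta_1,\ldots,\delta_r,t\delta_{r+1},\ldots,t\delta_n)\,\sU
	\end{equation*}
	with all $\delta_i\neq0$. The matrices whose first $r$ leading principal minors are nonzero are dense in $\mathcal{M}_r$. Therefore, $S(0)\in\mathcal{S}$ for a nonempty open set of parameters $(\sL,\delta,\sU)$. For almost all parameters, each of the finitely many nonzero polynomials $p$ among $q\det$ and the $p_k$ vanishes along $S(t)$ to order exactly $\ord p$ at $t=0$. Fix parameters with both properties. As $t\to0$, the ratios $p_k/p_d$ remain bounded, and so do the roots of the polynomials. Thus, $K(S(t))$ is bounded and converges along a sequence $t_i\to0$.
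\end{proof}

\subsection{Stabilization of unstable systems}

By (\ref{closed}), a bounded gain acts on $(A_0,B_0)$ as a static output feedback when $S$ loses rank. This motivates the following definition.

\begin{defn}
	A matrix $C\in\RR^{r\times n}$ is \emph{obstructive} if $A_0-B_0GC$ has an eigenvalue with positive real part for every $G\in\RR^{m\times r}$.
\end{defn}

Any $C$ that hides an unstable mode is obstructive, but we need an open set of such matrices. The difficulty is that high gains might exploit a nearly hidden mode. The next lemma excludes this through the notion of nondegeneracy of \cite{BB,BA}. Here, $(A_0,B_0)$ is fixed and need not be generic.

\begin{lem}
	\label{lemobs}
	Let $A_0$ have an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda>0$, and let $r=\nu-m-1\geq1$. Then, the set of obstructive matrices in $\RR^{r\times n}$ has nonempty interior.
\end{lem}
\begin{proof}
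	Let $\mathcal{V}$ be spanned by the real and imaginary parts of an eigenvector for $\lambda$, and let $\mathcal{C}=\{C\in\RR^{r\times n}:C\mathcal{V}=0\}$. For $F=[F_1\ F_2]\in\RR^{m\times(r+m)}$ with orthonormal rows, define
	\begin{equation}
		\chi_{C,F}(s)=\det\left[\begin{array}{cc}sI-A_0&-B_0\\F_1C&F_2\end{array}\right].
		\label{pencil}
	\end{equation}
	Notice that $\chi_{C,F}(\lambda)=0$ for $C\in\mathcal{C}$. We first show that some $C\in\mathcal{C}$ satisfies $\chi_{C,F}\not\equiv0$ for all $F$.
	
	Suppose that $\chi_{C,F}\equiv0$. Let $\sum_{i=0}^d(x_i,u_i)s^i$ be a nonzero real kernel vector of least degree $d$ of the matrix in (\ref{pencil}), and set its other coefficients to zero. For all $i\geq0$,
	\begin{gather}
		x_{i-1}=A_0x_i+B_0u_i,\qquad x_{-1}=0,\label{rec}\\
		F_1Cx_i+F_2u_i=0.\label{kerF}
	\end{gather}
	In particular, $x_d=0$, $u_d\neq0$ and $\sum_iA_0^iB_0u_i=0$, so that $d\geq\nu$. The vectors $x_0,\ldots,x_{d-1}$ are linearly independent. Indeed, given a nontrivial relation $\sum_{j<d}c_jx_j=0$, the coefficients $\sum_jc_j(x_{i+j+1},u_{i+j+1})$ would give a nonzero solution of (\ref{rec})-(\ref{kerF}) of smaller degree. Thus, $d\leq n$, and the $d+1$ vectors $(x_i,u_i)$ are linearly independent.
	
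	Let $\mathcal{U}$ be the span of the $u_i$, and let $p=\dim\mathcal{U}$, so $1\leq p\leq m$. The space $\mathcal{N}=\{\sum_ic_ix_i:\sum_ic_iu_i=0\}$ has dimension $d+1-p$. The vectors $(Cx_i,u_i)$ span a space of dimension $p+\dim C\mathcal{N}$. By (\ref{kerF}), it lies in $\ker F$, and hence
	\begin{equation}
		\dim C\mathcal{N}\leq r-p.
		\label{drop}
	\end{equation}
	In particular, $p\leq r$. Since $\dim\mathcal{V}\leq2$, the space $\mathcal{N}$ has a subspace of dimension $d-1-p\geq r$ that meets $\mathcal{V}$ trivially. The restriction of $C\in\mathcal{C}$ to it is an arbitrary $r\times(d-1-p)$ matrix. For fixed $\mathcal{N}$, condition (\ref{drop}) therefore has codimension in $\mathcal{C}$ at least
	\begin{equation}
		p(d-1-r)=p(d-\nu+m).
		\label{codim}
	\end{equation}
	
	Next, we count the possible spaces $\mathcal{N}$ for given $d$ and $p$. The choice of $\mathcal{U}$ involves $p(m-p)$ parameters. By the definition of $\nu$, a solution of (\ref{rec}) of degree at most $d$ is determined by $u_\nu,\ldots,u_d\in\mathcal{U}$. Scaling it does not change $\mathcal{N}$. This gives a semialgebraic family of dimension at most
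	\begin{equation*}
		p(m-p)+p(d-\nu+1)-1,
	\end{equation*}
	which is smaller than (\ref{codim}) by $p(p-1)+1$. There are finitely many pairs $(d,p)$, so almost every $C\in\mathcal{C}$ satisfies $\chi_{C,F}\not\equiv0$ for all $F$. Fix such a $C$.
	
	Suppose now that $C_i\to C$ and that $A_0-B_0G_iC_i$ has no eigenvalue with positive real part. Choose $F^{i}$ with orthonormal rows and the same row space as $[G_i\ \ I]$. Then, $\chi_{C_i,F^i}$ is a nonzero multiple of $\det(sI-A_0+B_0G_iC_i)$. Along a subsequence, $F^i\to F$, and $\chi_{C_i,F^i}$ converges to the nonzero polynomial $\chi_{C,F}$, which vanishes at $\lambda$. By Hurwitz's theorem, $\chi_{C_i,F^i}$ has a root with positive real part for large $i$. This contradiction shows that all matrices near $C$ are obstructive.
\end{proof}

We can now state the main result.

\begin{thm}
	\label{thmain}
	Let $(A_0,B_0)$ be controllable, and let a data-based algorithm return a stabilizing gain for every system (\ref{orbit}).
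	\begin{itemize}
		\item[($i$)] If the obstructive matrices in $\RR^{r\times n}$ have nonempty interior, where $1\leq r\leq n-1$, then the algorithm executes at least $\Lambda(r)$ nonlinear steps for some $S$.
		\item[($ii$)] If $A_0$ has an eigenvalue with positive real part and $\nu\geq m+2$, then it executes at least
		\begin{equation*}
			\frac{1}{18}\left(\left\lfloor\frac{\nu-m}{3}\right\rfloor^{\omega}-10n\right)
		\end{equation*}
		nonlinear steps for some $S$.
	\end{itemize}
\end{thm}
\begin{proof}
	Let $\mathcal{S}$ consist of the matrices in $\mathcal{M}_r$ whose row space is that of an interior point of the obstructive set. This set is nonempty and relatively open. If ($i$) fails, Lemma \ref{lembdd}(a) gives $S_i\to\bar S\in\mathcal{S}$ with $K(S_i)\to\bar K$. By (\ref{closed}), the matrices $A_0-B_0K(S_i)S_i$ are Hurwitz. Their limit $A_0-B_0\bar K\bar S$ thus has no eigenvalue with positive real part. However, $\bar K\bar S=GC$ for some $G$ and some obstructive $C$, which is a contradiction. Part ($ii$) follows from ($i$) and Lemma \ref{lemobs}.
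\end{proof}

The bound in ($ii$) is $\Omega(n^\omega)$ for all controllable single-input systems with a pole in the open right half-plane. For fixed $m$, the same holds for almost all systems with such a pole. It applies to every input chosen in advance and to any amount of data.

\subsection{The LQR problem for stable systems}

The experiments in \cite{LM} use stable systems, for which $K_0=0$ is available at no cost. The next theorem shows that optimization remains hard for such systems. Part ($i$) concerns lightly damped systems and allows any fixed loss of optimality. Part ($ii$) concerns exact solutions, and holds on arbitrarily small sets of coordinates.

\begin{thm}
	\label{thlqr}
	Let $Q\succ0$ and $R\succ0$.
	\begin{itemize}
		\item[($i$)] Let $(\bar A,B_0)$ be controllable with $\nu\geq2$, and let all eigenvalues of $\bar A$ lie on the imaginary axis. For each $\kappa\geq1$, the following holds for $A_0=\bar A-\rho I$ with any sufficiently small $\rho>0$. A data-based algorithm that returns, for every system (\ref{orbit}), a stabilizing gain with $P_K\preceq\kappa P^*$ executes at least $\Lambda(n-m)$ nonlinear steps for some $S$.
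		\item[($ii$)] Let $(A_0,B_0)$ be controllable with $\nu\geq2$, let $A_0$ be Hurwitz, and let $\mathcal{B}$ be any open ball of nonsingular matrices. A data-based algorithm that returns $K^*$ for all $S\in\mathcal{B}$ executes at least $\Lambda(n-1)$ nonlinear steps for some $S\in\mathcal{B}$. The same holds for the Kleinman iterate $K_1$ obtained from $K_0=0$.
	\end{itemize}
\end{thm}
\begin{proof}
	The assumption $\nu\geq2$ implies that $B_0$ has rank $m<n$ and that its complex range contains no eigenvector of the state matrix.
	
	($i$) The matrices $\hat K=KS$ and $\hat P=S^\top P_KS\succeq0$ satisfy
	\begin{multline}
		\hat P(A_0-B_0\hat K)+(A_0-B_0\hat K)^\top\hat P\\
		+S^\top QS+\hat K^\top R\hat K=0.
		\label{lyap}
	\end{multline}
	Moreover, $\hat P$ is at most $\kappa$ times the cost matrix, for $(A_0,B_0)$ and the weights $S^\top QS$ and $R$, of a fixed gain that stabilizes $(\bar A,B_0)$. Thus, $\hat P$ is bounded uniformly for bounded $S$ and $0<\rho\leq1$. So is $\hat K$, since (\ref{lyap}) gives
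	\begin{equation*}
		\lambda_{\min}(R)\|\hat K\|^2\leq2\|\hat P\|\big(\|A_0\|+\|B_0\|\|\hat K\|\big).
	\end{equation*}
	
	Let $r=n-m$, and fix $S_*\in\mathcal{M}_r$ whose kernel is the range of $B_0$. Suppose that the claim fails for a sequence $\rho_j\to0$. For each $j$, apply Lemma \ref{lembdd}(a) to the matrices of $\mathcal{M}_r$ at distance less than $1/j$ from $S_*$. Passing to a limit, we obtain a solution $(\bar S_j,\hat K_j,\hat P_j)$ of (\ref{lyap}), with the same uniform bounds, such that $\hat K_j$ vanishes on $\ker\bar S_j$. The rank of $\bar S_j$ is constant, so $\ker\bar S_j\to\ker S_*$. A subsequence therefore converges to a solution of (\ref{lyap}) with $A_0=\bar A$, $S=S_*$, $\hat P\succeq0$ and $\hat KB_0=0$.
	
	Now, $\tr(\bar A-B_0\hat K)=0$, so $\bar A-B_0\hat K$ has an eigenvector $z$ whose eigenvalue has nonnegative real part. Multiplying (\ref{lyap}) by $z^*$ and $z$ yields $S_*z=0$ and $\hat Kz=0$. Hence, $z$ is an eigenvector of $\bar A$ in the range of $B_0$, which is a contradiction.
	
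	($ii$) Both gains have the form $K(S)=R^{-1}B_0^\top\hat P(S)S^{-1}$. Here, $\hat P(S)$ is the optimal cost matrix, or the cost matrix of the zero gain, for $(A_0,B_0)$ with state weight $S^\top QS$. Since $A_0$ is Hurwitz, the stabilizing Riccati solution and the Lyapunov solution exist for every real $S$. They are analytic in $S$ by the implicit function theorem. Thus, $\det(S)K(S)$ extends analytically to $\RR^{n\times n}$.
	
	Let $b$ be the first column of $B_0$, and let $\ker S_*$ be spanned by $b$. If $b^\top\hat P(S_*)b=0$, then the corresponding input is zero and $S_*e^{A_0t}b\equiv0$, so $b$ is an eigenvector of $A_0$. As this is excluded, $B_0^\top\hat P(S)$ does not vanish on $\ker S$ for $S=S_*$. The same holds on a neighborhood $\mathcal{S}$ of $S_*$ in $\mathcal{M}_{n-1}$. If the claim fails, Lemma \ref{lembdd}(b) gives $\bar S\in\mathcal{S}$ and $\bar K$ with $R^{-1}B_0^\top\hat P(\bar S)=\bar K\bar S$. This matrix vanishes on $\ker\bar S$, which is a contradiction.
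\end{proof}

\section{PRACTICAL CONSIDERATIONS}
\label{secprac}

\subsection{Attaining the lower bound}

The exponent in Theorems \ref{thmain} and \ref{thlqr} is reached by combining classical formulas with fast linear algebra. We use two known facts, valid for every $\varepsilon>0$. A maximal set of independent columns of a $p\times q$ matrix, $p\leq q$, can be found in $\mathcal{O}(p^{\omega-1+\varepsilon}q)$ steps, and a nonsingular matrix can be inverted within the same bound \cite{IMH}. The Frobenius form of a $p\times p$ matrix, together with a similarity transformation, can be computed deterministically in $\mathcal{O}(p^{\omega+\varepsilon})$ steps \cite{Storjohann}.

\begin{thm}
	\label{thup}
	Let $m\leq n$ and $\varepsilon>0$. Given data $\tilde X,X,U$ of any controllable system (\ref{sys}) such that $Z$ has full row rank, each of the following can be computed in $\mathcal{O}(n^{\omega-1+\varepsilon}N)$ steps in total: a stabilizing gain, the Kleinman update of a given stabilizing gain, and $K^*$. Only $K^*$ uses root steps.
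\end{thm}
\begin{proof}
	Select a set $\eta$ of $n+m$ independent columns of $Z$, and compute $[A\ B]=\tilde X_\eta Z_\eta^{-1}$. We show that the rest takes $\mathcal{O}(n^{\omega+\varepsilon})$ steps.
	
	The Frobenius form of a matrix $H$ of size at most $2n$ gives its characteristic polynomial. It also gives $\phi(H)$ for any polynomial $\phi$ of degree $n$. Indeed, for a companion block with polynomial $\psi$ of degree $d$, the required columns are the remainders of $s^i\phi(s)$ modulo $\psi$, $0\leq i<d$, which take $\mathcal{O}(nd)$ steps.
	
	For the Lyapunov equation $PF+F^\top P+W=0$ with $F$ Hurwitz, and for the Riccati equation, let $H$ be, respectively,
	\begin{equation*}
		\left[\begin{array}{cc}F&0\\-W&-F^\top\end{array}\right],\qquad
		\left[\begin{array}{cc}A&-BR^{-1}B^\top\\-Q&-A^\top\end{array}\right].
	\end{equation*}
	In both cases, the stable invariant subspace of $H$ is the graph of the desired solution $P$. Let $\phi$ be the factor of the characteristic polynomial of $H$ that contains the roots with positive real part. In the first case, $\phi(s)=\det(sI+F)$. In the second, $\phi$ is obtained with $2n$ root steps and $\mathcal{O}(n^2)$ other steps. The range of $\phi(H)$ is the stable invariant subspace. Hence, $n$ independent columns $[V_1^\top\ V_2^\top]^\top$ of $\phi(H)$ give $P=V_2V_1^{-1}$.
	
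	A stabilizing gain follows from Bass's formula \cite{Armstrong}. Let $c=1+\|A\|_F^2$ and solve $(A+cI)P+P(A+cI)^\top=2BB^\top$. Then, $P\succ0$ by controllability, and $K=B^\top P^{-1}$ satisfies $(A-BK)P+P(A-BK)^\top=-2cP$.
\end{proof}

For fixed $m$ and the data length $N=(n+1)m+n$ of \cite{LM}, this bound is $\mathcal{O}(n^{\omega+\varepsilon})$. The worst-case exponent of all three problems is therefore exactly $\omega$. Notice that the procedure above begins by identifying the model. Avoiding identification thus cannot lower the exponent.

\subsection{Closed-loop experiments}

One could try to shift some of the work to the system by choosing the input during the experiment. To model this, we allow an additional type of step. It applies a stored vector $\mu_j$ to (\ref{orbit}) for the next $T$ time units, with $T$ fixed, and stores the final state and the integral of the state. Since it reads $2n$ numbers, it is counted as $2n$ steps. Feedback computations are counted as usual.

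\begin{thm}
	\label{thloop}
	An algorithm with such experiments and at most $M$ steps in total can be simulated by an algebraic algorithm with input $S$ and $\mathcal{O}(mM\log(2M))$ nonlinear steps. In particular, under the assumptions of Theorem \ref{thmain}($ii$), with $m$ fixed and $\nu$ proportional to $n$, stabilizing all systems (\ref{orbit}) requires $M=\Omega(n^\omega/\log n)$.
\end{thm}
\begin{proof}
	There are at most $N\leq M/(2n)$ experiments. Each number read in experiment $j$ has the form $a_j+\sum_{i\leq j}h_{j-i}\mu_i$, where $a_j$ and the row vectors $h_k$ are linear in $S$. We evaluate these sums by online convolution \cite{Hoeven}. Pad $N$ to a power of two, and assign each pair $i<j$ to the smallest dyadic interval that contains it. The contribution of the left half of an interval to its right half is part of $m$ polynomial products. It can be computed as soon as the inputs of the left half are known. By evaluation and interpolation, an interval of length $k$ takes $\mathcal{O}(mk)$ nonlinear steps. Summing over all intervals, the terms $i=j$ and the $2n$ measured signals gives $\mathcal{O}(nmN\log(2N))$ nonlinear steps. The second statement follows because the proof of Theorem \ref{thmain} applies to any algebraic algorithm with input $S$.
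\end{proof}

\begin{rem}
	Theorem \ref{thmain} and Theorem \ref{thlqr}($i$) require the algorithm to succeed also for badly conditioned $S$. Some requirement of this kind is necessary, since a constant gain stabilizes all systems near a given one. Our results do not exclude faster iterative approximations for well-conditioned problems. They also do not cover transcendental operations, or sensors that deliver integrals of $xx^\top$ at no cost. Theorem \ref{thup} makes no claim about numerical stability.
\end{rem}

\section{EXAMPLES}
\label{secex}

The first example makes the obstruction explicit. Let $A_0=\diag(\lambda_1,\ldots,\lambda_n)$, with $\lambda_1=1$ and distinct $\lambda_2,\ldots,\lambda_n\in[-1,0)$, and let $B_0=[1\ \cdots\ 1]^\top$. Denote the characteristic polynomials of $A_0$ and $A_0-B_0\hat K$ by $\chi_0$ and $\chi$. The entries of $\hat K$ satisfy $\chi(\lambda_i)=\hat K_i\chi_0'(\lambda_i)$. If $\chi$ has no root with positive real part, its coefficients are nonnegative, and hence $\chi(1)\geq1$ and $|\chi(\lambda_i)|\leq\chi(1)$. Therefore,
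\begin{equation*}
	\hat K_1>0,\qquad|\hat K_i|\leq\hat K_1\,|\chi_0'(1)/\chi_0'(\lambda_i)|.
\end{equation*}
It follows that $\hat Kz>0$ for all $z$ in a fixed neighborhood of the first unit vector. Every $C\in\RR^{(n-1)\times n}$ whose kernel is spanned by such a $z$ is obstructive. Theorem \ref{thmain}($i$) gives $\Lambda(n-1)$ nonlinear steps, although all poles are known and only one of them is unstable.

The second example shows that $\nu$ cannot be replaced by $n/m$ in Theorem \ref{thmain}($ii$). Let $m=2$, $A_0=\diag(1,A_1)$ and $B_0=\diag(1,b_1)$, where $(A_1,b_1)$ is controllable and $A_1$ is Hurwitz. Here, $\nu=1$. If $X$ has full row rank, the first column $b$ of $S$ is a linear combination of the columns of $X$, with coefficients that do not depend on $S$. Take the gain $K$ with first row $2b^\top/\|b\|^2$ and second row zero. Then, $A_0-B_0KS$ is block triangular with diagonal blocks $-1$ and $A_1$. Thus, $\mathcal{O}(n)$ nonlinear steps stabilize all systems (\ref{orbit}).

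\section{CONCLUSIONS}
\label{secconc}

For a fixed number of inputs, we showed that the worst-case algebraic cost of computing a stabilizing gain, a Kleinman update or the LQR gain from continuous-time data has the exponent of matrix multiplication. For stabilization, the lower bound already holds on the similarity class of any controllable single-input system with a pole in the open right half-plane. Polynomial roots and longer experiments do not remove it, and sampled feedback during the experiment saves at most a logarithmic factor. It remains open whether the bounds extend to transcendental operations, and how the cost of stabilizing a generic system behaves when $m$ grows with $n$.

\begin{thebibliography}{99}

\bibitem{Vrabie} D. Vrabie, O. Pastravanu, M. Abu-Khalaf, and F. L. Lewis, ``Adaptive optimal control for continuous-time linear systems based on policy iteration,'' \emph{Automatica}, vol. 45, pp. 477--484, 2009.

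\bibitem{Jiang} Y. Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol. 48, pp. 2699--2704, 2012.

\bibitem{Kleinman} D. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Trans. Autom. Control}, vol. 13, pp. 114--115, 1968.

\bibitem{LM} V. G. Lopez and M. A. M\"uller, ``An efficient off-policy reinforcement learning algorithm for the continuous-time LQR problem,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.

\bibitem{Giessler} A. Gie{\ss}ler, F. Th\"ommes, and S. Hohmann, ``Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory,'' arXiv:2604.27922, 2026.

\bibitem{Wu} J. Wu, Y. Zhu, and H. Su, ``Data-driven critic-free policy iteration for continuous-time linear quadratic regulation,'' arXiv:2607.08204, 2026.

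\bibitem{Tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' arXiv:2205.14035, 2022.

\bibitem{Zeng} X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, ``On the hardness of learning to stabilize linear systems,'' arXiv:2311.11151, 2023.

\bibitem{Derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.

\bibitem{BS} W. Baur and V. Strassen, ``The complexity of partial derivatives,'' \emph{Theoret. Comput. Sci.}, vol. 22, pp. 317--330, 1983.

\bibitem{BKL} P. B\"urgisser, M. Karpinski, and T. Lickteig, ``Some computational problems in linear algebra as hard as matrix multiplication,'' \emph{Comput. Complexity}, vol. 1, pp. 131--155, 1991.

\bibitem{Andrews} R. Andrews, ``On matrix multiplication and polynomial identity testing,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2022, arXiv:2208.01078.

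\bibitem{AF} R. Andrews and M. A. Forbes, ``Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2022.

\bibitem{BB} R. W. Brockett and C. I. Byrnes, ``Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint,'' \emph{IEEE Trans. Autom. Control}, vol. 26, pp. 271--284, 1981.

\bibitem{BA} C. I. Byrnes and B. D. O. Anderson, ``Output feedback and generic stabilizability,'' \emph{SIAM J. Control Optim.}, vol. 22, pp. 362--380, 1984.

\bibitem{BCS} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997, ch. 15 and 20.

\bibitem{Alman} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, ``More asymmetry yields faster matrix multiplication,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2025.

\bibitem{OpenAI} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, 2026.

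\bibitem{Bini} D. Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol. 17, pp. 87--97, 1980.

\bibitem{MacLane} S. Mac Lane, ``The universality of formal power series fields,'' \emph{Bull. Amer. Math. Soc.}, vol. 45, pp. 888--890, 1939.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{IMH} O. H. Ibarra, S. Moran, and R. Hui, ``A generalization of the fast LUP matrix decomposition algorithm and applications,'' \emph{J. Algorithms}, vol. 3, pp. 45--56, 1982.

\bibitem{Storjohann} A. Storjohann, ``Deterministic computation of the Frobenius form,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2001.

\bibitem{Armstrong} E. S. Armstrong, ``An extension of Bass' algorithm for stabilizing linear continuous constant systems,'' \emph{IEEE Trans. Autom. Control}, vol. 20, pp. 153--154, 1975.

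\bibitem{Hoeven} J. van der Hoeven, ``Relax, but don't be too lazy,'' \emph{J. Symbolic Comput.}, vol. 34, pp. 479--542, 2002.

\end{thebibliography}

\end{document}
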